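# Horizon-Free Concentration of Belief Entropy and Simplified Risk Aware Planning in Linear POMDPs With Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk-aware agent that gathers information must reason about the distribution of its future belief entropy, over a tree whose size is exponential in the horizon. We study how much of this tree is needed when the dynamics and sensors are linear, the prior and noises are log-concave, the action set is finite, and beliefs are exact. For any sensing schedule fixed in advance, we prove that the belief entropy has variance at most the state dimension $d$. Its worst-case expectation over the risk envelope of Conditional Value at Risk ($CVaR_\alpha$) exceeds its mean by at most $\sqrt{2d\log(1/\alpha)}$. Neither bound depends on the number of observations, and both are asymptotically sharp. For such schedules we also show that the belief is, on average, within $5d$ nats of a translate of one fixed density. We derive $CVaR$ guarantees for clustering observations and for replacing entropy rewards by constants. Finally, when the remaining rewards depend only on the sensing schedule, the best open-loop plan for a Gaussian surrogate loses $O(d\log n+\sqrt{d\log(1/\alpha)})$ per step against every feedback policy, where $n$ is the total dimension of the noise. The dependence on the horizon is asymptotically optimal within a factor of two.

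## 1 Intro

Active localization, mapping and target tracking require an agent to reduce its own uncertainty. Such tasks are modeled as partially observable Markov decision processes (POMDPs) [1] whose reward includes the negative entropy of the belief. Future beliefs depend on observations that have not yet been made, so this reward is random. A risk-aware agent judges it by a risk measure such as the conditional value at risk (CVaR) [2].

Planning of this kind is expensive. The belief tree branches at every observation, and each node requires an entropy evaluation. The simplification framework replaces parts of the problem by cheaper ones and bounds the resulting error. For the expectation, Barenboim and Indelman [3] proved that merging $K$ observations changes the entropy by at most $\log K$. Risk-aware guarantees have been obtained for simplified rewards [4] and for simplified belief transition models [5,6].

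Nutov and Indelman [7] proposed to analyze simplification through the risk envelope of CVaR. They state the $\log K$ bound for the CVaR of a particle entropy estimator in a myopic setting, and aim at guarantees for non-myopic and optimal planning. Behind this aim lies a basic question: how strongly can the belief entropy depend on the observations? The answer decides whether branches of the tree can be merged without hiding risk.

For linear systems with Gaussian noise, the entropy does not depend on the observations at all. Every belief is a translate of one density, and open-loop sensing is optimal [8,9]. All three properties fail once the noise is, for example, uniform or exponential. Such laws are log-concave, and the information content of a log-concave density is known to concentrate [10]. Its variance is at most the dimension, a result of Nguyen and of Wang; see [11,12]. Applied to a filtering problem, however, these bounds involve the dimension of the whole observation history, and so they deteriorate with the horizon.

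In this work we prove quantitative versions of the three Gaussian properties for linear systems with log-concave noise. The first step is an inequality for conditional entropy that involves only the state dimension. Its unconditional case appears in the work of Bolley, Gentil and Guillin [13], and Berwald's inequality [14] gives related moment comparisons for uniform laws on convex bodies. We use the known method of triangular transport [15,16,17]. What we add is that triangular maps control each conditional entropy separately, so that the observation coordinates can be discarded. We are not aware of earlier statements of this conditional inequality or of the consequences below.

Our contributions, all for exact beliefs in this model class, are: (a) an asymptotically sharp, horizon-free bound on entropy risk under a fixed sensing schedule; (b) CVaR guarantees for constant entropy rewards and for observation clustering, where we show that a term of order $\sqrt d$ must be added to $\log K$; (c) a proof that, under a fixed schedule, the estimation error shares at most $5d$ nats with the entire observation history; (d) an approximate separation principle that compares an open-loop Gaussian plan with all feedback policies.

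## 2 Preliminaries and notations

Logarithms are natural. We write $\mathcal H(f)=-\int f\log f$ for differential entropy and $\mathrm{KL}$ for relative entropy.

### 2.1 POMDP

The state lies in $\mathbb R^d$, the action set is finite, and the horizon is $L$. The transition and observation models are

$$x_{t+1}=A_{a_t}x_t+c_{a_t}+B_{a_t}w_t,\qquad z_{t+1}=C_{a_t}x_{t+1}+F_{a_t}v_{t+1}. \tag{1}$$

We make two assumptions throughout.

- The vectors $x_0,w_0,\dots,w_{L-1},v_1,\dots,v_L$ are independent and have log-concave densities. We collect them in $W\in\mathbb R^n$.
- For every action sequence and every $t$, the vector $(x_t,z_{1:t})$ has a density. This holds whenever all the matrices $[A_a\ B_a]$ and $F_a$ have full row rank.

No stability, observability or smoothness is assumed.

A policy $\pi$ is a measurable map from histories to actions. The belief $b_t$ is the conditional density of $x_t$ given the history. The return is

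$$G\triangleq R-\sum_{t=1}^L\mathcal H(b_t), \tag{2}$$

where $R$ is any integrable function of the history, such as a sum of expected state rewards and action costs.

The *schedule* $\sigma$ of an action sequence is its sequence of matrices $(A,B,C,F)$. Let $H_t^\sigma$ be the belief entropy when (1) is run with schedule $\sigma$ and zero offsets. It is a function of $W$, and we set $h_t^\sigma\triangleq\mathbb E[H_t^\sigma]$.

Actions carry no information beyond the observations that determine them, and known offsets only translate the belief. Hence $\mathcal H(b_t)=H_t^\sigma$ almost surely on the event that $\pi$ realizes $\sigma$. A policy with a single schedule may still use arbitrary feedback through the offsets $c_a$.

### 2.2 Conditional Value at Risk and Its Risk Envelope

A *risk ratio* is a random variable $\xi\ge0$ with $\mathbb E\xi=1$. For $\alpha\in(0,1]$,

$$CVaR_\alpha(G)=\inf_{\xi\in\mathcal U_\alpha}\mathbb E[\xi G],\qquad \mathcal U_\alpha\triangleq\{\xi:0\le\xi\le1/\alpha,\ \mathbb E\xi=1\}. \tag{3}$$

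The risk envelope $\mathcal U_\alpha$ contains the constant $1$, and its members satisfy

$$\mathbb E[\xi\log\xi]\le\log(1/\alpha). \tag{4}$$

Theorems 2–4 use only these two properties of the envelope. They therefore also hold for the entropic value at risk [18].

### 2.3 Log-Concave Densities

We use the following standard facts.

**(F1)** Integrating out some variables of a log-concave function gives a log-concave function [19]. Marginals, conditionals and surjective affine images of log-concave densities are log-concave. Such densities are bounded and have exponential tails.

**(F2)** A log-concave density $f$ on $\mathbb R^k$ with mean $\mu$ satisfies [20]

$$-\log\sup f\le-\log f(\mu)\le\mathcal H(f)\le k-\log\sup f.$$

**(F3)** A log-concave density on $\mathbb R$ with variance one is bounded by one [21].

## 3 Approach

The value of a policy is $V^\pi\triangleq CVaR_\alpha(G)$. Our guarantees are expressed through

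$$\gamma(s)\triangleq e^s-1-s,\qquad \delta_+(\Lambda)\triangleq\sqrt{2d\Lambda},\qquad \delta_-(\Lambda)\triangleq\sqrt{2d\Lambda}+\Lambda. \tag{5}$$

### 3.1 Belief Entropy Over the Risk Envelope

**Myopic Case** Let $(X,Y)$ have a log-concave density $p$ on $\mathbb R^d\times\mathbb R^m$. Let $b_y$ be the density of $X$ given $Y=y$, and put $H\triangleq\mathcal H(b_Y)$ and $h\triangleq\mathbb EH$. The dimension $m$ is arbitrary. By (F1), we may therefore take $X=x_t$ and $Y=z_{1:t}$ under any fixed schedule.

**Theorem 1.** *Let $q$ be any density on $\mathbb R^d\times\mathbb R^m$ with $\mathrm{KL}(q\|p)<\infty$. Let $h_q$ be the conditional entropy of $X$ given $Y$ under $q$. Then*

$$d\,\gamma\Big(\frac{h_q-h}{d}\Big)\le\mathrm{KL}(q\|p). \tag{6}$$

The proof is in Appendix A.1.

A risk ratio changes the law of the observations and leaves the beliefs unchanged. Theorem 1 thus controls the whole risk envelope.

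**Corollary 1.** *Every risk ratio with $\mathbb E[\xi\log\xi]\le\Lambda$ satisfies*

$$-\min\{\delta_-(\Lambda),\,d+\Lambda\}\le\mathbb E[\xi H]-h\le\delta_+(\Lambda). \tag{7}$$

*Moreover, for all $s>-1$,*

$$\log\mathbb E\,e^{s(H-h)}\le d\,[(1+s)\log(1+s)-s], \tag{8}$$

*and $\operatorname{Var}(H)\le d$.*

*Proof.* Replacing $\xi$ by $\mathbb E[\xi\mid Y]$ preserves $\mathbb E[\xi H]$ and does not increase $\mathbb E[\xi\log\xi]$. Now apply (6) to $q=\xi p$, for which $h_q=\mathbb E[\xi H]$. For $s\ge0$ we have

$$\gamma(s)\ge s^2/2,\qquad \gamma(-s)\ge s^2/(2+s),\qquad \gamma(-s)\ge s-1,$$

and these give (7).

For (8), take $\xi$ proportional to $e^{sH}\mathbf 1\{|H|\le j\}$. Then

$$\log\mathbb E\big[e^{s(H-h)};|H|\le j\big]=s(\mathbb E[\xi H]-h)-\mathbb E[\xi\log\xi]\le d\sup_u\{su-\gamma(u)\}.$$

The supremum equals $(1+s)\log(1+s)-s$. Let $j\to\infty$. Comparing second-order terms of (8) at $s=0$ gives the variance bound. □

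**Example 1.** Let $X_1,\dots,X_d,v$ be independent standard exponential variables, and observe $Y=\sum_iX_i+v$. The belief is uniform on the simplex $\{x\ge0,\ \sum_ix_i\le Y\}$. Hence $H=d\log Y-\log d!$ with $Y\sim\mathrm{Gamma}(d+1)$, and

$$\operatorname{Var}(H)=d^2\sum_{j>d}j^{-2}>d-1.$$

As $d\to\infty$, the variable $(H-h)/\sqrt d$ converges in law to a standard normal. Its second moments are bounded, so its quantile function converges in $L^1$. The extreme values of $\mathbb E[\xi H]-h$ over $\mathcal U_\alpha$ are therefore $\pm(\kappa_\alpha+o(1))\sqrt d$, where $\kappa_\alpha\triangleq-CVaR_\alpha(\mathcal N(0,1))$. Since $\kappa_\alpha\sim\sqrt{2\log(1/\alpha)}$ as $\alpha\to0$, the constant $2$ in (5) cannot be reduced.

**Non-myopic Case** We replace each entropy reward by a number that depends only on the realized schedule $\sigma$:

$$\bar G\triangleq R-\sum_{t=1}^Lh_t^\sigma,\qquad \bar V^\pi\triangleq CVaR_\alpha(\bar G). \tag{9}$$

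**Theorem 2.** *Suppose that $\pi$ can realize at most $S$ schedules, and let $\Lambda=\log(S/\alpha)$. Then*

$$-L\,\delta_-(\Lambda)\le\bar V^\pi-V^\pi\le L\,\delta_+(\Lambda). \tag{10}$$

*In any class of such policies, a maximizer of $\bar V$ is therefore within $L(\delta_+(\Lambda)+\delta_-(\Lambda))$ of the best value in the class.*

The proof is in Appendix A.2.

When $S=1$, the error per step does not depend on the horizon, and the risk carried by $R$ is kept in full. By Corollary 1, averaging the entropies of $M$ simulated beliefs estimates $h_t^\sigma$ with mean squared error at most $d/M$. The number of entropy evaluations needed per schedule and time step is thus independent of the observation branching.

### 3.2 Simplifying by Clustering Observations

Let $c(Y)$ be a cluster label such that, given the label, $Y$ takes at most $K$ values. Here $Y$ may be one observation or a whole history. The abstract belief is $\bar b\triangleq\mathbb E[b_Y\mid c(Y)]$, and we write $\bar H\triangleq\mathcal H(\bar b)$.

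**Corollary 2.** *Let $(X,Y)$ be log-concave as in Section 3.1, and let $\Lambda=\log(1/\alpha)$. Then*

$$0\le CVaR_\alpha(\bar H)-CVaR_\alpha(H)\le\log K+\delta_-(\Lambda), \tag{11}$$

$$-\log K\le CVaR_\alpha(-\bar H)-CVaR_\alpha(-H)\le\delta_+(\Lambda). \tag{12}$$

*Proof.* Let $H'=\mathbb E[H\mid c(Y)]$. The entropy of a mixture of $K$ densities satisfies $H'\le\bar H\le H'+\log K$. The envelope $\mathcal U_\alpha$ is closed under conditional expectation, so

$$CVaR_\alpha(\pm H)\le CVaR_\alpha(\pm H')\le\pm h.$$

By (4) and (7), $CVaR_\alpha(H)\ge h-\delta_-(\Lambda)$ and $CVaR_\alpha(-H)\ge-h-\delta_+(\Lambda)$. Combining these inequalities gives both claims. □

Inequality (11) is the exact-belief counterpart of Theorem 2 in [7], while (12) concerns the reward $-\mathcal H$. At $\alpha=1$ both reduce to the bound of [3].

For $\alpha<1$ a term of order $\sqrt d$ is necessary. In Example 1, pair the observation at quantile $u$ with the one at quantile $1-u$, so that $K=2$. The limiting normal quantile function is antisymmetric, so $\mathbb E|H'-h|=o(\sqrt d)$. The differences in (11) and (12) then both equal $(\kappa_\alpha+o(1))\sqrt d$. In particular, $\log K$ alone is not a valid bound for exact beliefs.

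### 3.3 Simplifying the Belief to Its Mean

Beliefs with equal entropy can have very different shapes, for instance thin slabs with different orientations. The next theorem shows that joint log-concavity limits this variation too. Let $\mu(y)$ be the mean of $b_y$.

**Theorem 3.** *Let $(X,Y)$ have a log-concave density on $\mathbb R^d\times\mathbb R^m$. There is a log-concave density $g$ on $\mathbb R^d$, not depending on $y$, such that the loss $\ell(y)\triangleq\mathrm{KL}\big(b_y\,\|\,g(\cdot-\mu(y))\big)$ satisfies*

$$\mathbb E[\ell(Y)]\le5d,\qquad \sup_{\xi\in\mathcal U_\alpha}\mathbb E[\xi\,\ell(Y)]\le7d+3\log(1/\alpha). \tag{13}$$

*In particular, the mutual information between the estimation error and the observations obeys*

$$I\big(X-\mathbb E[X\mid Y]\,;\,Y\big)\le5d. \tag{14}$$

The proof is in Appendix A.3.

The error of a Kalman filter is independent of the observations, and (14) is the log-concave version of this fact. Under a fixed schedule, the belief at any given time is described by $d$ numbers with an average loss of at most five nats per dimension, however long the history is.

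Linear growth in $d$ is unavoidable. The left side of (14) is positive for a uniform scalar observed in uniform noise, and it is additive over independent copies.

### 3.4 Simplifying to an Open-Loop Gaussian Problem

A feedback policy may realize exponentially many schedules, and then Theorem 2 is weak. Such a policy can also destroy the joint log-concavity of the state and the history. We now give a bound that holds for all policies.

Let $k_t^\sigma$ be the belief entropy under schedule $\sigma$ when $W$ is replaced by a Gaussian vector with the same covariance. This is the deterministic number $\frac12\log\det(2\pi e\Sigma_t^\sigma)$, where $\Sigma_t^\sigma$ is given by the Kalman covariance recursion.

**Theorem 4.** *For every policy and every $t\le L$, with $\sigma$ the realized schedule,*

$$\mathbb E\exp\big(k_t^\sigma-\mathcal H(b_t)\big)\le\big(68\,n/\sqrt d\big)^d. \tag{15}$$

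*Suppose also that $R=R(\sigma)$ depends only on the schedule. Let $\sigma^*$ maximize $J(\sigma)\triangleq R(\sigma)-\sum_tk_t^\sigma$, and let $V^{\sigma^*}$ be the value of running $\sigma^*$ in open loop. Then*

$$J(\sigma^*)-L\sqrt{2d\log(1/\alpha)}\le V^{\sigma^*}\le\sup_\pi V^\pi\le J(\sigma^*)+Ld\log\frac{68\,n}{\sqrt d}. \tag{16}$$

The proof is in Appendix A.4.

Maximizing $J$ is a deterministic problem with no observation branching. It uses only the noise covariances, and one solution serves every risk level. For fixed $d$ and $\alpha$ and bounded noise dimension per step, its loss is at most $(1+o(1))\,d\log L$ per step. The next example shows that no open-loop plan can guarantee less than half of this.

**Example 2.** Let $x_0,w_t,v_t$ be uniform on $[0,1]^d$, and let $R=0$. An action is a diagonal $0$–$1$ matrix $a$, and

$$x_{t+1}=(I-a)x_t+aw_t,\qquad z_{t+1}=ax_{t+1}+v_{t+1}.$$

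Each coordinate is either held, or redrawn and measured once. The belief is uniform on a box with sides at most one. A redrawn coordinate receives a side length $\lambda$ with $\mathbb P(\lambda\le\epsilon)=\epsilon^2$, so $\mathbb E\log\lambda=-1/2$. Every open-loop plan therefore has value at most $Ld/2$.

Now redraw each coordinate until $\lambda\le\epsilon$, and then hold it. Let $T$ count the pairs of a time and a coordinate at which the side still exceeds $\epsilon$. Then $\mathbb ET\le d/\epsilon^2$ and $G\ge(Ld-T)\log(1/\epsilon)$. With $\epsilon^2=(\log L)/L$ and $\alpha$ fixed,

$$V^\pi\ge\Big(Ld-\frac{d}{\alpha\epsilon^2}\Big)\log\frac1\epsilon=\Big(\frac12-o(1)\Big)Ld\log L.$$

## 4 Conclusion

We studied risk-aware information gathering in linear POMDPs with log-concave noise. Under a fixed sensing schedule, the observations move the belief entropy by order at most $\sqrt d$, and change the shape of the belief by order at most $d$ nats, at every horizon. This yields CVaR guarantees for constant entropy rewards and for observation clustering. When the other rewards depend only on the schedule, feedback sensing improves on a deterministic Gaussian plan by an amount per step that is at most logarithmic in the horizon. This logarithm is necessary.

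The results concern exact beliefs. They do not cover particle approximation error, nonlinear sensors or multimodal priors. We also leave open the factor of two between Theorem 4 and Example 2, the best constant in (14), and whether $g$ in Theorem 3 can be taken Gaussian at the cost of a larger constant.

## References

1. L. P. Kaelbling, M. L. Littman, and A. R. Cassandra, "Planning and acting in partially observable stochastic domains," *Artificial Intelligence*, vol. 101, 1998.
2. R. T. Rockafellar and S. Uryasev, "Optimization of conditional value-at-risk," *Journal of Risk*, vol. 2, 2000.
3. M. Barenboim and V. Indelman, "Adaptive information belief space planning," in *IJCAI*, 2022.
4. A. Zhitnikov and V. Indelman, "Simplified risk aware decision making with belief dependent rewards in partially observable domains," *Artificial Intelligence*, 2022.
5. Y. Pariente and V. Indelman, "Simplification of risk averse POMDPs with performance guarantees," arXiv:2406.03000, 2024.
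6. Y. Pariente and V. Indelman, "Accelerated online risk-averse policy evaluation in POMDPs with theoretical guarantees and novel CVaR bounds," arXiv:2602.23073, 2026.
7. I. Nutov and V. Indelman, "Simplified risk aware CVaR-based POMDP with performance guarantees: a risk envelope perspective," Technion, Tech. Rep., 2024.
8. L. Meier, J. Peschon, and R. Dressler, "Optimal control of measurement subsystems," *IEEE Transactions on Automatic Control*, vol. 12, 1967.
9. N. Atanasov, J. Le Ny, K. Daniilidis, and G. J. Pappas, "Information acquisition with sensing robots: Algorithms and error bounds," in *ICRA*, 2014.
10. S. Bobkov and M. Madiman, "Concentration of the information in data with log-concave distributions," *Annals of Probability*, vol. 39, 2011.
11. V. H. Nguyen, "Dimensional variance inequalities of Brascamp–Lieb type and a local approach to dimensional Prékopa's theorem," *Journal of Functional Analysis*, vol. 266, 2014.
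12. M. Fradelizi, M. Madiman, and L. Wang, "Optimal concentration of information content for log-concave densities," in *High Dimensional Probability VII*, 2016.
13. F. Bolley, I. Gentil, and A. Guillin, "Dimensional improvements of the logarithmic Sobolev, Talagrand and Brascamp–Lieb inequalities," *Annals of Probability*, vol. 46, 2018.
14. L. Berwald, "Verallgemeinerung eines Mittelwertsatzes von J. Favard für positive konkave Funktionen," *Acta Mathematica*, vol. 79, 1947.
15. H. Knothe, "Contributions to the theory of convex bodies," *Michigan Mathematical Journal*, vol. 4, 1957.
16. M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geometric and Functional Analysis*, vol. 6, 1996.
17. V. I. Bogachev, A. V. Kolesnikov, and K. V. Medvedev, "Triangular transformations of measures," *Sbornik: Mathematics*, vol. 196, 2005.
18. A. Ahmadi-Javid, "Entropic value-at-risk: A new coherent risk measure," *Journal of Optimization Theory and Applications*, vol. 155, 2012.
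19. A. Prékopa, "On logarithmic concave measures and functions," *Acta Scientiarum Mathematicarum*, vol. 34, 1973.
20. S. Bobkov and M. Madiman, "The entropy per coordinate of a random vector is highly constrained under convexity conditions," *IEEE Transactions on Information Theory*, vol. 57, 2011.
21. L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, vol. 30, 2007.

## A Appendix

### A.1 Proof of Theorem 1

Order the $k=m+d$ coordinates with those of $Y$ first. For $f\in\{p,q\}$, let $f_{\le i}$ be the marginal density of the first $i$ coordinates. Let $f_i=f_{\le i}/f_{\le i-1}$ be the conditional density of coordinate $i$, and put $h_i(f)=-\mathbb E_f\log f_i$.

These quantities are finite. Indeed, $\mathrm{KL}(q_{\le i}\|p_{\le i})<\infty$ and $p_{\le i}$ is bounded, so the positive part of $\log q_{\le i}$ is $q$-integrable. Since $p$ has exponential tails and $\mathrm{KL}(q\|p)<\infty$, the density $q$ has a finite first moment. This makes the negative part integrable as well. The same argument applies to $p$. With $\Delta_i\triangleq h_i(q)-h_i(p)$, the chain rule gives

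$$h_q-h=\sum_{i>m}\Delta_i. \tag{17}$$

Define $\Phi:(0,1)^k\to\mathbb R^k$ recursively. The component $\Phi_i(u)$ is the $u_i$-quantile of coordinate $i$ under $p$, given that the earlier coordinates equal $\Phi_1(u),\dots,\Phi_{i-1}(u)$. Define $\Psi$ in the same way for $q$. For $U$ uniform on the cube, $\Phi(U)\sim p$ and $\Psi(U)\sim q$.

The quantile function $Q$ of a density $f$ on $\mathbb R$ satisfies $Q'=1/f(Q)$ almost everywhere. Hence

$$\mathbb E\log\partial_i\Phi_i(U)=h_i(p),\qquad \mathbb E\log\partial_i\Psi_i(U)=h_i(q). \tag{18}$$

Fix $\tau\in(0,1)$ and let $M=(1-\tau)\Phi+\tau\Psi$. The component $M_i$ depends only on $u_1,\dots,u_i$ and is nondecreasing in $u_i$. A nondecreasing function $Q$ satisfies $\int_0^1f(Q)Q'\le\int_{\mathbb R}f$ for every Borel $f\ge0$. Applying this to $u_k,u_{k-1},\dots,u_1$ in turn, and then using log-concavity, we get

$$1\ge\mathbb E\Big[p(M)\prod_i\partial_iM_i\Big]\ge\mathbb E\Big[p(\Phi)^{1-\tau}p(\Psi)^\tau\prod_i\big((1-\tau)\partial_i\Phi_i+\tau\partial_i\Psi_i\big)\Big].$$

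Take logarithms and apply Jensen's inequality, first to the logarithm and then to the convex function $(a,b)\mapsto\log((1-\tau)e^a+\tau e^b)$. By (18),

$$0\ge(1-\tau)\mathbb E_p\log p+\tau\,\mathbb E_q\log p+\sum_i\log\big((1-\tau)e^{h_i(p)}+\tau e^{h_i(q)}\big).$$

Substituting $\mathbb E_p\log p=-\sum_ih_i(p)$ and $\mathbb E_q\log p=-\mathrm{KL}(q\|p)-\sum_ih_i(q)$ gives

$$\tau\,\mathrm{KL}(q\|p)\ge\sum_i\big[\log(1-\tau+\tau e^{\Delta_i})-\tau\Delta_i\big].$$

Divide by $\tau$ and let $\tau\to0$ to obtain $\mathrm{KL}(q\|p)\ge\sum_i\gamma(\Delta_i)$. Since $\gamma\ge0$, the first $m$ terms may be dropped. Convexity of $\gamma$ and (17) now give (6). □

### A.2 Proof of Theorem 2

Fix $\xi\in\mathcal U_\alpha$. Let $E_\sigma$ be the event that $\pi$ realizes the schedule $\sigma$, and let $m_\sigma=\mathbb E[\xi\mathbf 1_{E_\sigma}]$. When $m_\sigma>0$, the variable $\xi_\sigma=\xi\mathbf 1_{E_\sigma}/m_\sigma$ is a risk ratio. Put $\Lambda_\sigma=\mathbb E[\xi_\sigma\log\xi_\sigma]$. Then

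$$\sum_\sigma m_\sigma\Lambda_\sigma=\mathbb E[\xi\log\xi]+\sum_\sigma m_\sigma\log\frac1{m_\sigma}\le\log\frac S\alpha. \tag{19}$$

Since $\mathcal H(b_t)=H_t^\sigma$ on $E_\sigma$,

$$\mathbb E[\xi(\bar G-G)]=\sum_{t=1}^L\sum_\sigma m_\sigma\big(\mathbb E[\xi_\sigma H_t^\sigma]-h_t^\sigma\big).$$

Apply Corollary 1 to the open-loop system with schedule $\sigma$. Each term in parentheses lies in $[-\delta_-(\Lambda_\sigma),\delta_+(\Lambda_\sigma)]$. The functions $\delta_\pm$ are concave and increasing, so (19) yields

$$-L\delta_-(\Lambda)\le\mathbb E[\xi\bar G]-\mathbb E[\xi G]\le L\delta_+(\Lambda).$$

Taking infima over $\xi$ proves (10). Applying (10) to two policies gives the last claim. □

### A.3 Proof of Theorem 3

Write $\beta_y(u)=b_y(\mu(y)+u)$ for the centered belief and $H(y)$ for its entropy. Define

$$\rho_y(u)\triangleq\int\sqrt{\beta_y(x)\beta_y(x+u)}\,dx,\qquad \rho(u)\triangleq\mathbb E\rho_Y(u)=\iint\sqrt{p(x,y)p(x+u,y)}\,dx\,dy.$$

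The function $\rho$ is an analogue of the covariogram of a convex body. The centering has dropped out of its last expression, so (F1) shows that $\rho$ is log-concave. Also $\rho(0)=1$. We bound the integral of $\rho$, compare each belief with $\rho_y$, and then average.

**The integral of $\rho$**

Let $N(y)=\int\sqrt{b_y}$, so that $\int\rho=\mathbb E[N(Y)^2]$. The density $q_y=\sqrt{b_y}/N(y)$ is log-concave, and a direct calculation gives

$$\mathcal H(q_y)-\mathrm{KL}(q_y\|b_y)=2\log N(y). \tag{20}$$

We have $1=N(y)^2\int q_y^2\le N(y)^2\sup q_y$. By (F2), $\mathcal H(q_y)\le d+2\log N(y)$, and therefore $\mathrm{KL}(q_y\|b_y)\le d$.

Let $\xi$ be the risk ratio proportional to $N^2\mathbf 1\{1/j\le N\le j\}$. Let $q$ have conditionals $q_y$, with the law of $Y$ reweighted by $\xi$. Then $\mathrm{KL}(q\|p)<\infty$. By (20), the chain rule and Theorem 1,

$$\log\mathbb E[N^2;\,1/j\le N\le j]=h_q-\mathrm{KL}(q\|p)\le h+d\sup_s\{s-\gamma(s)\}=h+d\log(4/e).$$

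Letting $j\to\infty$ gives $\int\rho\le(4/e)^de^h$.

Define the log-concave density

$$g(u)\triangleq\frac{\sqrt{\rho(u/2)}}{Z},\qquad Z\triangleq\int\sqrt{\rho(u/2)}\,du.$$

Log-concavity and $\rho(0)=1$ imply $\sqrt{\rho(u/2)}\le\rho(u/4)$. Hence

$$Z\le4^d\int\rho\le(16/e)^de^h. \tag{21}$$

**A pointwise comparison**

Fix $y$ and omit it from $\beta_y$ and $H(y)$. Substituting $x=v/2$ and using log-concavity,

$$\rho_y(u/2)=2^{-d}\int\sqrt{\beta\big(\tfrac v2\big)\,\beta\big(\tfrac{v+u}2\big)}\,dv\ge2^{-d}\big(\beta(0)\beta(u)\big)^{1/4}\int\sqrt\beta.$$

Jensen's inequality gives $\int\sqrt\beta\ge e^{H/2}$, and (F2) gives $\beta(0)\ge e^{-H}$. Thus $\rho_y(u/2)\ge2^{-d}(e^H\beta(u))^{1/4}$. By (F2) we also have $e^H\beta(u)\le e^d$. Together these yield

$$e^{H(y)}\beta_y(u)\le(2e^{3/4})^d\,\rho_y(u/2). \tag{22}$$

**Averaging**

Put $T(y)=e^{H(y)}\int\beta_y(u)\,\rho(u/2)^{-1/2}\,du$, with the convention $0\cdot\infty=0$. By (22) and Tonelli's theorem,

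$$\mathbb E\,T(Y)\le(2e^{3/4})^d\int\sqrt{\rho(u/2)}\,du=(2e^{3/4})^dZ. \tag{23}$$

By Jensen's inequality,

$$\ell(y)=-H(y)+\log Z+\int\beta_y(u)\log\rho(u/2)^{-1/2}\,du\le-2H(y)+\log Z+\log T(y).$$

Let $\xi$ be a risk ratio with $\mathbb E[\xi\log\xi]\le\Lambda$. The Gibbs variational inequality gives $\mathbb E[\xi\log T]\le\log\mathbb ET+\Lambda$. Using (21) and (23),

$$\mathbb E[\xi\ell]\le2\big(h-\mathbb E[\xi H]\big)+\Big(9\log2-\frac54\Big)d+\Lambda.$$

Here $9\log2-5/4<5$. Taking $\xi=1$ and $\Lambda=0$ proves the first bound in (13). For $\xi\in\mathcal U_\alpha$, inequality (7) gives $h-\mathbb E[\xi H]\le d+\log(1/\alpha)$, which proves the second.

Finally, let $\bar\beta=\mathbb E\beta_Y$ be the density of $X-\mu(Y)$. Then $\mathbb E\ell=I(X-\mu(Y);Y)+\mathrm{KL}(\bar\beta\|g)$, and (14) follows. □

### A.4 Proof of Theorem 4

After an affine change of variables, we may assume that $W$ has mean zero and identity covariance. In this section $p$ denotes its log-concave density on $\mathbb R^n$.

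**A majorant for small translations**

We first show that

$$p(u)\ge e^{-2n}\sup p\qquad\text{whenever }|u|<1/4. \tag{24}$$

Consider the convex set $\{\mathbb E[\psi W]:|\psi|\le1,\ \mathbb E\psi=0\}$. For a unit vector $\theta$, let $\nu$ be the median of $\theta\cdot W$, and take $\psi=\operatorname{sign}(\theta\cdot W-\nu)$. By (F3),

$$\theta\cdot\mathbb E[\psi W]=\mathbb E|\theta\cdot W-\nu|\ge\int_0^{1/2}(1-2s)\,ds=\tfrac14.$$

The set therefore contains the open ball of radius $1/4$. Any $u$ in this ball equals $\mathbb E[(1+\psi)W]$ for an admissible $\psi$. The function $\varphi=\log(\sup p/p)$ is convex and nonnegative, and $\mathbb E\varphi(W)\le n$ by (F2). Jensen's inequality gives $\varphi(u)\le\mathbb E[(1+\psi)\varphi(W)]\le2n$, which is (24).

Set $r=d/(12n)$, define $\tau$ by $\tau/(1-\tau)=4r$, and let $P(w)\triangleq e^{2n\tau}p((1-\tau)w)$. For $|u|<r$ we can write

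$$(1-\tau)w=(1-\tau)(w+u)+\tau\big(-u/(4r)\big).$$

Log-concavity and (24) give

$$p((1-\tau)w)\ge p(w+u)^{1-\tau}\big(e^{-2n}\sup p\big)^\tau\ge e^{-2n\tau}p(w+u).$$

Hence

$$P(w)\ge p(w+u)\ \text{ for all }|u|<r,\qquad \int P=e^{2n\tau}(1-\tau)^{-n}\le e^{12nr}=e^d. \tag{25}$$

**Proof of (15)**

Fix an action sequence $\mathbf a=a_{0:t-1}$ with schedule $\sigma$. Under $\mathbf a$, the pair $(x_t,z_{1:t})$ is a surjective affine function of $W$. Choose orthonormal coordinates $w=(y,x,s)$, depending on $\mathbf a$, with $x\in\mathbb R^d$ and the following two properties:

- $z_{1:t}$ is an invertible affine function of $y$.
- $x_t$ equals $Qx$ plus an affine function of $y$, where $Q$ is an invertible matrix.

Let $p_{\mathbf a}$ be the density of $y$, and let $f_y$ be the conditional density of $x$ given $y$. In the Gaussian model this conditional density is standard normal. The term $\log|\det Q|$ appears in both entropies, so on histories with actions $\mathbf a$,

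$$\exp\big(k_t^\sigma-\mathcal H(b_t)\big)=(2\pi e)^{d/2}e^{-\mathcal H(f_y)}\le(2\pi e)^{d/2}\sup f_y. \tag{26}$$

Let $\omega$ be the volume of the ball of radius $r$ in $\mathbb R^d$. An inscribed cube shows that $\omega\ge(2r/\sqrt d)^d$. For any $x'$, integrating (25) over $|x-x'|<r$ gives

$$\iint P(y,x,s)\,dx\,ds\ge\omega\int p(y,x',s)\,ds=\omega\,p_{\mathbf a}(y)f_y(x'). \tag{27}$$

Whether the policy selects $\mathbf a$ is determined by the observations that $\mathbf a$ produces. This event is therefore a cylinder $\{w:y\in S_{\mathbf a}\}$. The cylinders of different action sequences are disjoint subsets of $\mathbb R^n$. Take the supremum over $x'$ in (27), integrate over $S_{\mathbf a}$, and sum over $\mathbf a$:

$$\sum_{\mathbf a}\int_{S_{\mathbf a}}p_{\mathbf a}(y)\sup f_y\,dy\le\frac1\omega\int P\le\Big(\frac{6e\,n}{\sqrt d}\Big)^d.$$

Together with (26) and $6e\sqrt{2\pi e}<68$, this proves (15).

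**Upper bound in (16)**

By (15) and Jensen's inequality, every policy satisfies

$$V^\pi\le\mathbb EG=\mathbb E[J(\sigma)]+\sum_{t=1}^L\mathbb E\big[k_t^\sigma-\mathcal H(b_t)\big]\le J(\sigma^*)+Ld\log\frac{68\,n}{\sqrt d}.$$

**Lower bound in (16)**

Under a fixed schedule, the error of the best affine estimate of $x_t$ has covariance $\Sigma_t^\sigma$. The conditional entropy $h_t^\sigma$ is at most the entropy of this error. That entropy is at most $k_t^\sigma$, because the Gaussian maximizes entropy for a given covariance.

For the open-loop plan $\sigma^*$, the simplified return (9) is thus a constant that is at least $J(\sigma^*)$. Theorem 2 with $S=1$ gives $V^{\sigma^*}\ge J(\sigma^*)-L\sqrt{2d\log(1/\alpha)}$. □
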